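# On the Complexity of Global Necessary Reasons with Few Alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** A global necessary reason for a class is a condition met by every instance that a classifier puts in that class. Calautti, Malizia, and Molinaro determined the complexity of recognizing minimal reasons written as conjunctions of (in)equalities. We ask what it costs to allow a fixed number $k$ of alternative conjunctions, and we answer for all their classifier families and both their minimality criteria. Under set inclusion, the complexity for every $k$ is the same as for $k=1$. Under cardinality, the problem stays in logarithmic space for perceptrons. From $k=2$ on, however, it is co-NP-complete for decision trees and decision diagrams, and $\Theta_2^p$-complete for multilayer perceptrons. The first result is specific to (in)equalities: with any further binary relation, inclusion-minimality of two alternatives is co-NP-complete for decision trees.

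## 1 Introduction

Formal explanations of classifiers are either *local*, concerning one decision, or *global*, concerning the classifier as a whole. Calautti, Malizia, and Molinaro [CMM25] study *global necessary reasons*, which state a requirement that all members of a class satisfy. Their reasons are conjunctions of equalities and inequalities between features and constants.

Their analysis of minimality rests on closure under conjunction. Two reasons can always be merged, so the minimal reason is unique up to equivalence and can be found one literal at a time. It also makes no difference whether reasons are compared by inclusion or by number of models.

A single conjunction can be uninformative. If a loan is granted through either of two unrelated routes, the best conjunctive reason may be "true", while two alternatives describe the class exactly. Disjunction is set aside in [CMM25] because unrestricted disjunctions can be exponentially long and computationally demanding. This leaves a question that, to our knowledge, has not been considered: *what is the price of two, three, or any fixed number of alternatives?*

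With alternatives, minimal reasons are no longer unique and the two criteria differ. We prove the following.

- **Under inclusion, alternatives do not change the complexity.** For every fixed $k$, recognizing minimal reasons is in L for perceptrons and decision trees, NL-complete for binary decision diagrams (BDDs), and $\mathrm{D^P}$-complete for multilayer perceptrons (MLPs).
- **Under cardinality, the second alternative raises it, except for perceptrons.** For every fixed $k\ge2$, the problem is co-NP-complete for decision trees and BDDs, and $\Theta_2^p$-complete for MLPs. For perceptrons it remains in L.
- **The language of [CMM25] is maximal for the first result.** Adding any binary relation that it cannot express, such as implication, makes inclusion-minimality co-NP-complete for decision trees for every $k\ge2$. With one alternative the problem stays polynomial.

As a consequence, inclusion-minimal reasons can be computed in polynomial time for perceptrons and BDDs. The exponent is linear in $k$, which is optimal for BDDs under the Exponential Time Hypothesis (ETH).

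## 2 Preliminaries

**Classification.** Let $[n]=\{1,\dots,n\}$. An *instance* is a vector $\mathbf x\in\{0,1\}^n$, with entries $\mathbf x[a]$. We write $\mathbf e_a$ for the $a$-th unit vector and $\oplus$ for addition modulo 2. A classifier $\mathcal M$ maps instances to $\{0,1\}$, and $[\![\mathcal M,c]\!]$ is the set of instances mapped to $c$. We use the families of [CMM25].

- $\mathsf{BDD}$: rooted acyclic graphs whose sinks carry classes. Each other node tests a feature and has a 0-edge and a 1-edge. No path tests a feature twice. Decision trees ($\mathsf{DT}$) are the tree-shaped BDDs.
- $\mathsf{PRC}$: perceptrons, which output 1 iff $\mathbf w\cdot\mathbf x+b\ge0$, for rational $\mathbf w$ and $b$.
- $\mathsf{MLP}$: layered ReLU networks with rational parameters and a threshold output.

An explicit list of instances can be turned in polynomial time into a decision tree accepting exactly that list. A Boolean formula can be turned in polynomial time into an equivalent MLP [BMPS20, Lemma 13].

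**Conditions.** A *literal* is an equality or inequality between two terms from $\{0,1,v_1,\dots,v_n\}$. Setting $v_0=0$ and $\mathbf x[0]=0$, we write every literal as $v_a\oplus v_b=\varepsilon$, with *endpoints* $a,b\in\{0,\dots,n\}$. There are at most $2(n+1)^2$ literals, and they are closed under negation. A *condition* is a conjunction of literals, and $\top$ is the empty one. The set $[\![\phi]\!]$ of models of a condition is empty or an affine subspace of $\mathbb F_2^n$.

For a nonempty set $T$ of instances, put $a,b\in\{0,\dots,n\}$ in the same *$T$-group* if $\mathbf x[a]\oplus\mathbf x[b]$ is constant on $T$. Flipping all features of a $T$-group that does not contain 0 preserves every literal that holds throughout $T$. Hence, if $\mathbf y\in W=[\![\phi]\!]$, then $W$ consists exactly of the instances obtained from $\mathbf y$ by flipping some $W$-groups not containing 0.

**Computational Complexity.** We use L, NL, NP, and co-NP as usual. A problem is in $\mathrm{D^P}$ if it is the intersection of an NP problem and a co-NP problem. It is in $\Theta_2^p$ if it is solvable in polynomial time with logarithmically many NP queries.

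Logspace functions are closed under composition. Since NL is closed under complement, so are logspace functions with an NL oracle, and $\mathrm L^{\mathrm{NL}}=\mathrm{NL}$. Iterated rational arithmetic is feasible in logspace [HAB02]. So is satisfiability of a condition, which reduces to undirected reachability [CMM25, Rei08]. The input size is denoted by $N$, and we assume $n\le N$.

## 3 Global Necessary Reasons with Alternatives

A *$k$-condition* is a disjunction $\Phi=\phi_1\vee\dots\vee\phi_k$ of conditions. Disjuncts may repeat or be unsatisfiable, so this includes shorter disjunctions. We say that $\Phi$ *covers* a set $F$ if $F\subseteq[\![\Phi]\!]$.

**Definition 3.1 ($k$-reason).** A *$k$-reason* for a class $c$ w.r.t. a classifier $\mathcal M$ is a $k$-condition that covers $[\![\mathcal M,c]\!]$. A *counterexample* to a $k$-condition is an instance of $[\![\mathcal M,c]\!]$ that violates it.

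**Definition 3.2 (Minimality).** A $k$-condition $\Phi$ covering $F$ is *$\subseteq$-minimal* if no $k$-condition $\Psi$ covering $F$ has $[\![\Psi]\!]\subsetneq[\![\Phi]\!]$. It is *$\le$-minimal* if no $k$-condition covering $F$ has fewer models.

For $k=1$ and $F=[\![\mathcal M,c]\!]$, these are the notions of [CMM25].

**Example 3.3.** Consider the perceptron accepting the seven instances of $\{0,1\}^6$ with at most one 1. The 2-reason
$$(v_1\ne v_2\wedge v_3=\dots=v_6=0)\ \vee\ (v_1=v_2=0)$$
has 18 models and is $\subseteq$-minimal. Indeed, an affine subspace of its models that contains $\mathbf e_1$ or $\mathbf e_2$ has at most two elements. To cover seven instances, one disjunct must therefore define $\{\mathbf e_1,\mathbf e_2\}$, and the other must contain the span of $\mathbf e_3,\dots,\mathbf e_6$. The reason is not $\le$-minimal, as $(v_1=v_2=v_3=0)\vee(v_4=v_5=v_6=0)$ has 15 models.

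For a family $\mathsf C$ and a criterion ${\preccurlyeq}\in\{\le,\subseteq\}$, we study two problems.

> **Problem:** $\mathrm{IsMinNecessary}_k[\mathsf C,\preccurlyeq]$
> **Input:** A classifier $\mathcal M\in\mathsf C$, a class $c$, and a $k$-condition $\Phi$.
> **Question:** Is $\Phi$ a $\preccurlyeq$-minimal $k$-reason for $c$ w.r.t. $\mathcal M$?

> **Problem:** $\mathrm{IsNecessary}_k[\mathsf C]$
> **Input:** As above.
> **Question:** Is $\Phi$ a $k$-reason for $c$ w.r.t. $\mathcal M$?

**Remark:** Unless stated otherwise, $k\ge1$ is a constant. We often use *locality*: if $\mathbf x$ violates a $k$-condition, then it violates one literal of each disjunct. These literals mention at most $2k$ features, and every instance agreeing with $\mathbf x$ on those features also violates the $k$-condition.

## 4 Complexity Analysis

Table 4.1 collects the results. Proofs omitted in this section are in Appendix A.

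| | $\mathsf{PRC}$ | $\mathsf{DT}$ | $\mathsf{BDD}$ | $\mathsf{MLP}$ |
|---|---|---|---|---|
| $\mathrm{IsNecessary}_k$ | in L | in L | NL | co-NP |
| $\mathrm{IsMinNecessary}_k$, $\subseteq$ | in L | in L | NL | $\mathrm{D^P}$ |
| $\mathrm{IsMinNecessary}_k$, $\le$ | in L | co-NP | co-NP | $\Theta_2^p$ |

*Table 4.1: Complexity for every fixed $k\ge2$. Entries without "in" denote completeness. For $k=1$, both criteria behave as in the middle row [CMM25].*

To improve a $k$-reason $\Phi$ under inclusion, one might list the weakest conditions entailing $\Phi$ and try to strengthen them. Equalities make this impossible. Over pairs $(\mathbf x,\mathbf y)$ of $m$-bit vectors, consider
$$(\mathbf x=\mathbf 0)\vee(\mathbf y=\mathbf 0)\vee(\mathbf x=\mathbf y).\tag{4.1}$$
For each of the $2^m-1$ nonzero vectors $\mathbf u$, the set $\{\mathbf 0,\mathbf u\}\times\{\mathbf 0,\mathbf u\}$ is defined by a weakest condition entailing (4.1), and it lies in no single disjunct.

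We show instead that few *instances* suffice to identify each condition we need. Fix $\Phi=\phi_1\vee\dots\vee\phi_k$. For $I\subseteq[k]$, let $E_I$ consist of the literals of the $\phi_i$ with $i\in I$, together with their negations. For a nonempty set $T$ of instances, define:

- $B(I,T)$: the index 0 and the endpoints of those literals of $E_I$ whose truth value is not constant on $T$;
- $\chi(I,T)$: the conjunction of all literals that hold throughout $T$ and either belong to $E_I$ or have both endpoints in $B(I,T)$;
- $\rho(I,T)$: the number of $T$-groups that meet $B(I,T)$.

We also set $\chi(I,\emptyset)=(0=1)$ and $\rho(I,\emptyset)=0$.

**Lemma 4.1.** *Let $\psi$ be a condition with $\psi\models\Phi$. There is $I\subseteq[k]$ such that, for every $T\subseteq[\![\psi]\!]$:*

1. *$\chi(I,T)\models\Phi$;*
2. *if $\mathbf x\not\models\chi(I,T)$, then $\rho(I,T\cup\{\mathbf x\})>\rho(I,T)$;*
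3. *$\rho(I,T)\le2k-1$.*

Thus $\chi(I,T)$ always stays inside $\Phi$, and it can be corrected by models of $\psi$ at most $2k-1$ times, however many features there are. Algorithm 1 exploits this.

```
Algorithm 1: Improving a k-reason Φ under inclusion

Procedure Improve(M, c, Φ):
1  foreach literals ℓ1,…,ℓk with Φ ⊭ ℓ1 ∨ … ∨ ℓk, and I1,…,Ik ⊆ [k] do
2      Search(∅,…,∅)
3  return "minimal"

Procedure Search(T1,…,Tk):
4  Ψ ← (χ(I1,T1) ∧ ℓ1) ∨ … ∨ (χ(Ik,Tk) ∧ ℓk)
5  if some |Tj| ≥ 2k, or Ψ ⊭ Φ, then backtrack
6  if Ψ has no counterexample then halt and output Ψ
7  x ← any counterexample to Ψ
8  foreach j with x ⊨ ℓj do Search(T1,…,Tj ∪ {x},…,Tk)
```

**Theorem 4.2.** *Let $\Phi$ be a $k$-reason. However the counterexamples are chosen, Algorithm 1 has recursion depth at most $2k^2$. It outputs a $k$-reason $\Psi$ with $[\![\Psi]\!]\subsetneq[\![\Phi]\!]$ if one exists, and returns "minimal" otherwise.*

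*Proof.* In line 8, $\mathbf x$ violates $\Psi$ and satisfies $\ell_j$. It therefore violates $\chi(I_j,T_j)$, so $\mathbf x\notin T_j$. By line 5, the depth is at most $k(2k-1)+1\le2k^2$.

A formula $\Psi$ that passes line 5 entails both $\Phi$ and $\ell_1\vee\dots\vee\ell_k$. By line 1, it is strictly stronger than $\Phi$. Hence any output in line 6 is correct.

Conversely, let $\psi_1\vee\dots\vee\psi_k$ be a $k$-reason that entails $\Phi$ and is violated by some model $\mathbf z$ of $\Phi$. Let $\ell_j$ be a literal of $\psi_j$ violated by $\mathbf z$, and let $I_j$ be given by Lemma 4.1 for $\psi_j$. Unless it has already halted, the algorithm tries these choices.

Call $(T_1,\dots,T_k)$ *good* if $T_j\subseteq[\![\psi_j]\!]$ and $|T_j|\le\rho(I_j,T_j)$ for all $j$. The initial tuple is good. A good tuple passes line 5, by items 1 and 3 of the lemma. If line 7 is reached, then $\mathbf x$ satisfies some $\psi_j$, and thus $\ell_j$. By item 2, the call for this $j$ is again good. As the depth is bounded, the algorithm must halt in line 6. ∎

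The next lemma supplies the subroutines.

**Lemma 4.3.** *Entailment between $k$-conditions, and their numbers of models, are computable in logspace. A counterexample can be found, or its absence detected, in logspace for perceptrons and decision trees, and in logspace with an NL oracle for BDDs. If $k$ is part of the input, these tasks take time $N^{O(k)}$.*

For lower bounds we need auxiliary features that a $k$-condition cannot exploit. Let $G\subseteq\{0,1\}^p\times\{0,1\}^q$, and let $G_0$ be its projection on the first $p$ features. Replace each of the last $q$ features by a block of $2k+1$ new ones. Let $G^\oplus$ contain the pairs $(\mathbf x,\mathbf z)$ such that $\mathbf x$, followed by the parities of the blocks of $\mathbf z$, belongs to $G$.

**Lemma 4.4.** *A $k$-condition over the first $p$ features covers $G^\oplus$ iff it covers $G_0$. For either criterion, it is minimal for $G^\oplus$ iff it is minimal for $G_0$.*

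### 4.1 The Case of Perceptrons

**Theorem 4.5.** *$\mathrm{IsNecessary}_k[\mathsf{PRC}]$ and $\mathrm{IsMinNecessary}_k[\mathsf{PRC},\subseteq]$ are in L.*

*Proof.* The first claim is part of Lemma 4.3. For the second, check that $\Phi$ is a $k$-reason and run Algorithm 1. The choices in line 1 occupy $O(\log n)$ bits. Each counterexample is a logspace function of the input, these choices, and the earlier counterexamples on its branch. The depth is constant, so only a constant number of logspace functions are composed. ∎

Cardinality needs a different argument. By complementing and reordering features, in logspace, we may assume that the class is $\{\mathbf x\mid\mathbf w\cdot\mathbf x\le t\}$ or $\{\mathbf x\mid\mathbf w\cdot\mathbf x<t\}$, with $0\le w_1\le\dots\le w_n$. These operations map literals to literals.

Call a $k$-condition *segmented* if it has the following form. There is a set $R$ of at most $(2k+2)2^k$ features, and the ordered list of the other features is cut into at most $2^k$ segments. Each disjunct consists of a condition over $R$ and the requirement that some of the segments be entirely 0.

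**Lemma 4.6.** *Every class of a perceptron, normalized as above, has a segmented $\le$-minimal $k$-reason.*

A segmented $k$-condition is described by $O(\log n)$ bits. By Lemma 4.3, a logspace machine can try them all and compare each one that is a $k$-reason with $\Phi$. This proves the next result.

**Theorem 4.7.** *$\mathrm{IsMinNecessary}_k[\mathsf{PRC},\le]$ is in L.*

### 4.2 The Case of BDDs

**Theorem 4.8.** *$\mathrm{IsNecessary}_k[\mathsf{BDD}]$ and $\mathrm{IsMinNecessary}_k[\mathsf{BDD},\subseteq]$ are NL-complete.*

Under cardinality, two alternatives already encode a hard graph problem. For a graph $H$ on $[n]$, let $F_H$ consist of $\mathbf 0$, all $\mathbf e_a$, and all $\mathbf e_a\oplus\mathbf e_b$ such that $ab$ is not an edge. A *biclique* is a pair $(A_1,A_2)$ of disjoint, possibly empty, vertex sets with all edges between them present. Its formula is
$$\Phi_{A_1,A_2}=\bigwedge_{a\in A_1}(v_a=0)\ \vee\ \bigwedge_{a\in A_2}(v_a=0).$$

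**Lemma 4.9.** *Let $4\le r\le m$. Suppose that one component of $H$ is $K_{r-1,m}$, with sides $A_1,A_2$, and that every other component has at most $m$ vertices. Then $\Phi_{A_1,A_2}$ covers $F_H$. It is $\le$-minimal among 2-conditions iff $H$ contains no $K_{r,r}$.*

The next lemma transfers hardness to larger $k$. Let $\mathrm{opt}_k(F)$ be the least number of models of a $k$-condition covering $F$.

**Lemma 4.10.** *Let $k\ge2$, $F\subseteq\{0,1\}^n$, and $d=n+2k$. Let $F^+=P\cup Q$, where*
$$P=F\times\{0,1\}^d\times\{0^d\}\times\{0\},\qquad Q=\{0^n\}\times\{0^d\}\times\{0,1\}^d\times\{1\}.$$
*Then $\mathrm{opt}_k(F^+)=2^d(\mathrm{opt}_{k-1}(F)+1)$. Moreover, from a $(k-1)$-condition $\Phi$ one can build in polynomial time a $k$-condition that is a $\le$-minimal cover of $F^+$ iff $\Phi$ is one of $F$.*

If $F$ is given by a decision tree or a formula, then one for $F^+$ can be built in polynomial time.

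**Theorem 4.11.** *For $k\ge2$, $\mathrm{IsMinNecessary}_k[\mathsf{BDD},\le]$ is co-NP-complete.*

*Proof.* *(Membership).* A $k$-condition without repeated literals has polynomial size. By Lemma 4.3, we can check in polynomial time whether $\Phi$ is a $k$-reason, and whether a guessed $k$-condition is a $k$-reason with fewer models.

*(Hardness).* It is NP-complete to decide, given a bipartite graph and a number $r$, whether the graph contains $K_{r,r}$ [GJ79, GT24]. Adding to each side a vertex adjacent to the whole other side gives an equivalent instance with parameter $r+1$. We may thus assume $r\ge4$. Take $m$ at least $r$ and at least the number of vertices, and add a disjoint $K_{r-1,m}$ to obtain $H$. Build a decision tree for $F_H$. Lemma 4.9 settles $k=2$, and $k-2$ applications of Lemma 4.10 settle the other cases. ∎

**A Note on Decision Trees.** This reduction produces trees, so Theorem 4.11 also holds for $\mathsf{DT}$. The proof of Theorem 4.5 applies to $\mathsf{DT}$ unchanged. For decision trees, then, one criterion is in L and the other is co-NP-complete.

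### 4.3 The Case of MLPs

**Theorem 4.12.** *$\mathrm{IsNecessary}_k[\mathsf{MLP}]$ is co-NP-complete, and $\mathrm{IsMinNecessary}_k[\mathsf{MLP},\subseteq]$ is $\mathrm{D^P}$-complete.*

*Proof.* *(Membership).* A counterexample can be verified in polynomial time, which gives the first bound. For the second, consider the NP machine that runs Algorithm 1 but replaces lines 6 and 7 by guessing $\mathbf x$. It rejects if $\mathbf x$ is not a counterexample to $\Psi$, and accepts on reaching line 3. Its accepting runs are exactly the runs of Algorithm 1 that return "minimal". By Theorem 4.2, $\Phi$ is a $\subseteq$-minimal $k$-reason iff it is a $k$-reason and this machine accepts.

*(Hardness).* Given formulas $\gamma$ and $\delta$, it is $\mathrm{D^P}$-hard to decide whether $\gamma$ is satisfiable and $\delta$ is not. Let $G$ contain the pairs $(0,\mathbf u)$ with $\mathbf u\models\gamma$ and the pairs $(1,\mathbf u)$ with $\mathbf u\models\delta$. The condition $(v_1=0)$ covers $G_0\subseteq\{0,1\}$ iff $\delta$ is unsatisfiable. In that case, it is minimal iff $\gamma$ is satisfiable. The set $G^\oplus$ has a polynomial-size formula, and hence an MLP. Lemma 4.4 gives both lower bounds. ∎

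**Theorem 4.13.** *For $k\ge2$, $\mathrm{IsMinNecessary}_k[\mathsf{MLP},\le]$ is $\Theta_2^p$-complete.*

*Proof.* *(Membership).* Call a $k$-tuple of literals *refuted* if some instance of class $c$ violates all its entries. A $k$-condition is a $k$-reason iff no tuple formed by one literal from each disjunct is refuted. There are polynomially many tuples, so binary search finds the number $s$ of refuted ones with $O(\log n)$ NP queries.

One further query guesses $s$ distinct tuples with refuting instances. These must be all the refuted tuples. The same query can therefore guess and verify a $k$-reason with fewer models than $\Phi$. A last query tests whether $\Phi$ is a $k$-reason.

*(Hardness).* Consider formulas $\gamma_1,\delta_1,\dots,\gamma_h,\delta_h$ whose satisfiable members form a prefix of the list. Deciding whether this prefix has even length is $\Theta_2^p$-hard [Wag87]. The length is even iff there is no $i$ with $\gamma_i$ satisfiable and $\delta_i$ unsatisfiable.

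Construct disjoint bipartite graphs $H_i$ such that $H_i$ contains $K_{r,r}$ iff $\gamma_i$ is satisfiable. As in Theorem 4.11, we can use a common $r\ge4$ and a common bound $m\ge r$ on their numbers of vertices. Let $H^*$ be their union with a disjoint $K_{r-1,m}$, whose sides are $A_1,A_2$. Let $G$ contain $(\mathbf x,\mathbf u)$ iff

- $\mathbf x\in F_{H^*}$, or
- for some $i$, $\mathbf u\models\delta_i$ and $\mathbf x=\mathbf e_a\oplus\mathbf e_b$ for an edge $ab$ of $H_i$.

Then $G_0=F_H$, where $H$ arises from $H^*$ by deleting the edges of every $H_i$ whose $\delta_i$ is satisfiable. The graph $H$ contains no $K_{r,r}$ iff the prefix has even length. By Lemmas 4.9 and 4.4, with $k=2$, this holds iff $\Phi_{A_1,A_2}$ is a $\le$-minimal cover of $G^\oplus$. A formula for $G^\oplus$ can be built in polynomial time. Apply Lemma 4.10 $k-2$ times, and convert the resulting formula into an MLP. ∎

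### 4.4 Computing Minimal Reasons

**Lower Bounds.** The exponent of the running time must grow with $k$, and the least number of models cannot be usefully approximated.

**Theorem 4.14.**

1. *Under ETH, for either criterion and any computable $f$, minimal $k$-reasons for BDDs can be neither recognized nor computed in time $f(k)N^{o(k)}$.*
2. *For fixed $k\ge2$ and $\varepsilon>0$, it is NP-hard to approximate $\mathrm{opt}_k$ for $n$-feature decision trees within a factor $2^{n^{1-\varepsilon}}$.*

**Upper Bounds.** For inclusion, the first bound is tight.

**Theorem 4.15.** *A $\subseteq$-minimal $k$-reason can be computed in time $f(k)N^{O(k)}$, for a computable $f$, for perceptrons and BDDs. The same holds for MLPs given an NP oracle. For perceptrons and fixed $k$, a $\le$-minimal $k$-reason can be computed in logspace.*

*Proof.* Start with $\top$, and apply Algorithm 1 until it returns "minimal". Each improvement entails a disjunction $\ell_1\vee\dots\vee\ell_k$ that no earlier reason entailed. Hence there are at most $(2(n+1)^2)^k$ improvements. Theorem 4.2 and Lemma 4.3 bound the cost of each. For MLPs, the oracle supplies the counterexamples. The last claim follows by enumerating the segmented $k$-conditions. ∎

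### 4.5 Adding Further Literals

A binary Boolean relation is definable by a condition unless it has exactly three tuples. The exceptions are disjunction, the two implications, and negated conjunction.

**Theorem 4.16.** *Extend the literals by the atoms $S(v_a,v_b)$, for any one binary relation $S$ with three tuples. Then $\mathrm{IsMinNecessary}_k[\mathsf{DT},\subseteq]$ is in P for $k=1$, and co-NP-complete for every $k\ge2$.*

## 5 Related Work

The framework and all the results for $k=1$ in the original language are due to [CMM25]. Strengthening a reason by one literal, which line 1 of Algorithm 1 does once per alternative, is their idea. The same authors later treated global sufficient reasons [CMM26]. The counterexamples of Ignatiev, Narodytska, and Marques-Silva [INM19] correspond to necessary disjunctions of feature-value literals. Amgoud and Cooper [AC26] study global necessary reasons axiomatically.

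The closest algorithmic work is by Arimura, Shinohara, and Otsuki [ASO93]. For fixed $k$, they compute in polynomial time a minimal union of $k$ tree patterns containing an explicit sample. Repeated variables in patterns express equalities. Their approach relies on *compactness*: over a sufficiently large alphabet, a pattern contained in a union is contained in one member. Formula (4.1) shows that this fails for Boolean features, and Lemma 4.1 takes its place. Our classes are also given implicitly and may be exponentially large. Ng and Shinohara [NS05] consider a counting criterion for unions of patterns in inductive inference.

Strongest consequences in a conjunctive language are classical in knowledge compilation [SK96], and Dechter and Schwalb [DS94] evaluate disjunctive approximations experimentally. Without equalities between features, a $k$-condition is a $k$-term DNF. Such a formula has at most $2^k-1$ prime implicants [CM78], so the obstacle in (4.1) does not arise. Finding a $k$-term DNF that separates given positive and negative examples is NP-hard for $k\ge2$ [PV88]. In Theorem 4.2 the outer bound is itself a $k$-condition, which is what permits a polynomial algorithm.

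Lemma 4.1 uses a theorem of Szegedy [Sze07] on coset coverings, which extends Tarsi's lemma on minimally unsatisfiable formulas. Lemma 4.6 uses the standard exchange property of threshold functions [CH11]. The parity blocks of Lemma 4.4 are the usual secret-sharing device.

## 6 Summary and Outlook

We have determined the effect of any fixed number of alternatives on global necessary reasons. Inclusion-minimality keeps the complexity it has for a single conjunction, and no further binary relation can be added without losing this, unless P = NP. Cardinality-minimality rises to co-NP or $\Theta_2^p$ for every family except perceptrons.

Two questions remain. The enumeration behind Theorem 4.7 takes time $N^{O(k2^k)}$, up to a factor depending on $k$, and we do not know whether the exponent can be made linear. It would also be interesting to extend Lemma 4.1 to equalities between categorical features.

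## Appendix A: Detailed Proofs

### Proof of Lemma 4.1

We use the following case of [Sze07, Theorem 4], obtained by passing to the quotient by $\bigcap_iH_i$.

> If $\mathbb F_2^d$ is a union of cosets of subspaces $H_1,\dots,H_m$, one coset each, and no coset can be omitted, then $\bigcap_iH_i$ has codimension at most $m-1$.

Let $W=[\![\psi]\!]$, and let $I$ be inclusion-minimal with $W\subseteq\bigcup_{i\in I}[\![\phi_i]\!]$. All three items hold for $T=\emptyset$, since $\rho(I,\{\mathbf x\})=1$. Assume $T\ne\emptyset$, and write $B=B(I,T)$.

*Item 1.* Let $\mathbf x\models\chi(I,T)$ and $\mathbf y\in T$. If $a,b\in B$ lie in one $T$-group, then $\chi(I,T)$ contains the literal $v_a\oplus v_b=\mathbf y[a]\oplus\mathbf y[b]$. So $\mathbf x\oplus\mathbf y$ is constant on the part of each $T$-group that lies in $B$. For the group of 0, this constant is 0.

By flipping suitable $T$-groups in $\mathbf y$, we therefore obtain an instance $\mathbf y'$ that agrees with $\mathbf x$ on $B$. It satisfies every literal that holds throughout $T$. In particular $\mathbf y'\models\psi$, and so $\mathbf y'\models\phi_i$ for some $i\in I$.

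Every literal of $E_I$ has the same value on $\mathbf x$ and $\mathbf y'$. If it is not constant on $T$, this is because its endpoints lie in $B$. If it is constant, then it or its negation belongs to $\chi(I,T)$, and both instances satisfy that literal. Hence $\mathbf x\models\phi_i$.

*Item 2.* If $T\subseteq T'$, then $B\subseteq B(I,T')$ and the $T'$-groups refine the $T$-groups. Each $T$-group meeting $B$ thus contains a $T'$-group meeting $B(I,T')$. In particular, $\rho$ is monotone in $T$.

Let $T'=T\cup\{\mathbf x\}$, where $\mathbf x$ violates a literal of $\chi(I,T)$ with endpoints $a,b$. Then $a$ and $b$ share a $T$-group but not a $T'$-group. Both lie in $B(I,T')$, because either they lie in $B$, or the literal belongs to $E_I$ and is not constant on $T'$. So one $T$-group contains two $T'$-groups meeting $B(I,T')$, and $\rho$ strictly increases.

*Item 3.* By monotonicity it suffices to treat $T=W$. Identify $W$ with $\mathbb F_2^d$, using one coordinate for each $W$-group not containing 0. Each literal becomes an affine equation. Its linear part is zero if the literal is constant on $W$. Otherwise, it involves exactly the coordinates of the groups of its endpoints, so at most two coordinates.

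By the choice of $I$, the sets $W\cap[\![\phi_i]\!]$ with $i\in I$ are nonempty, they cover $W$, and none can be omitted. Each is a coset of the common kernel $H_i$ of the linear parts of the literals of $\phi_i$. By Szegedy's theorem, the linear parts of all literals in $E_I$ span a space of dimension at most $k-1$.

A basis chosen among these linear parts involves at most $2(k-1)$ coordinates, and the other linear parts involve no further ones. Counting also the group of 0 gives $\rho(I,W)\le2k-1$. ∎

### Proof of Lemma 4.3

We have $\Psi\not\models\Phi$ iff some disjunct of $\Psi$ is satisfiable together with the negations of $k$ literals, one from each disjunct of $\Phi$. This takes $N^{O(k)}$ satisfiability tests for conditions.

A satisfiable condition has $2^d$ models, where $d$ counts the $a\in[n]$ such that no literal with endpoints $a$ and $b<a$ is entailed. The models of a $k$-condition are then counted by inclusion-exclusion, with fewer than $2^k$ terms.

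To find a counterexample, enumerate all choices of one literal per disjunct, and all assignments $\alpha$ to their at most $2k$ features that falsify them. It remains to extend $\alpha$ to an instance of class $c$, if possible.

- For a perceptron, set each remaining feature according to the sign of its weight so as to favor $c$, and evaluate.
- For a BDD, delete the edges that contradict $\alpha$. No path repeats a feature, so an extension exists iff a sink labeled $c$ remains reachable. With an NL oracle, follow the lexicographically first path to such a sink. Combine its values with $\alpha$, and set all other features to 0.
- For a tree, proceed as for BDDs. Reachability is decided in logspace by walking upward from each leaf. ∎

### Proof of Lemma 4.4

Let $Z=\{0,1\}^{(2k+1)q}$. Suppose that $(\mathbf x,\mathbf z)\in G_0\times Z$ violates a $k$-condition. By locality, at most $2k$ features witness this. Every block has a feature outside them, so we can give the blocks any parities while keeping the violation. Thus some element of $G^\oplus$ violates the $k$-condition too. Since $G^\oplus\subseteq G_0\times Z$, the two sets have the same covers. This proves the first claim.

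Let $\Phi$ cover $G_0$. A better cover of $G_0$ is also a better cover of $G_0\times Z$. Conversely, let $\Psi$ cover $G_0\times Z$. Substituting any $\mathbf z\in Z$ gives a $k$-condition $\Psi_{\mathbf z}$ covering $G_0$. If $\Psi$ has fewer than $|[\![\Phi]\!]|\cdot|Z|$ models, then some $\Psi_{\mathbf z}$ has fewer models than $\Phi$. If $[\![\Psi]\!]\subsetneq[\![\Phi]\!]\times Z$, then some $\Psi_{\mathbf z}$ is strictly stronger than $\Phi$. ∎

### Proof of Lemma 4.6

Let $F$ be the class. Among its $\le$-minimal covers $\psi_1\vee\dots\vee\psi_k$, choose one minimizing $\sum_j|W_j|$, where $W_j=[\![\psi_j]\!]$.

A feature $a$ is *bound* in $W_j$ if $\mathbf x\oplus\mathbf e_a\notin W_j$ for some $\mathbf x\in W_j$. As $W_j$ is affine, this then holds for all $\mathbf x\in W_j$. The *type* of $a$ is $\tau(a)=\{j\mid a\text{ is bound in }W_j\}$. Call $a$ *plain* if it is 0 throughout $W_j$ for every $j\in\tau(a)$.

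**Claim.** *If $a$ is not plain, then at most $2k$ features $b<a$ have type $\tau(a)$.*

Choose $j\in\tau(a)$ such that some element of $W_j$ has a 1 at $a$. Then some $\mathbf x\in F$ with $\mathbf x[a]=1$ lies in $W_j$ and in no other $W_i$. Otherwise, adding $v_a=0$ to $\psi_j$ would keep a $\le$-minimal cover and decrease the sum.

Put $\mathbf y=\mathbf x\oplus\mathbf e_a$. If $\mathbf y\in W_i$, then $i\ne j$, so $\mathbf x\notin W_i$ and $i\in\tau(a)$. For each $i$ with $\mathbf y\notin W_i$, select a literal of $\psi_i$ that $\mathbf y$ violates. The selected literals mention at most $2k$ features.

Suppose that $b<a$ has type $\tau(a)$ and is not among these features. The instance $\mathbf y\oplus\mathbf e_b$ weighs no more than $\mathbf x$, so it belongs to $F$. It is outside every $W_i$ containing $\mathbf y$, since $b$ is bound there. It is outside every other $W_i$, since it still violates the selected literal. This contradiction proves the claim.

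Let $R$ contain the first $2k+2$ features of each type, or all of them if there are fewer. For a type $\theta$ that occurs outside $R$, let $r_\theta$ be its $(2k+2)$-th feature. By the claim, these $r_\theta$ and all features outside $R$ are plain. Write $\mathbf x^R$ for $\mathbf x$ with the features outside $R$ set to 0. Then
$$\mathbf x\in W_j\iff \mathbf x^R\in W_j\ \text{ and }\ \mathbf x[a]=0\text{ for all }a\notin R\text{ with }j\in\tau(a).\tag{A.1}$$

We now rearrange the types outside $R$. Start with $\tau'=\tau$. While there are $a<b$ outside $R$ with $r_{\tau'(a)}>r_{\tau'(b)}$, swap $\tau'(a)$ and $\tau'(b)$. This sorting process preserves the property that $r_{\tau'(a)}<a$ for all $a\notin R$. At its end, each type occupies one segment.

Define $W'_j$ by the right side of (A.1), with $\tau'$ in place of $\tau$. These sets are defined by the disjuncts of a segmented $k$-condition. One permutation of the features maps every $W_j$ to $W_j'$, so the number of models is unchanged.

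It remains to show that the $W'_j$ cover $F$. Let $\mathbf x\in F$ and $\Theta=\{\tau'(a)\mid a\notin R,\ \mathbf x[a]=1\}$. Obtain $\mathbf x'$ from $\mathbf x^R$ by setting $r_\theta$ to 1 for all $\theta\in\Theta$. Each such $r_\theta$ weighs no more than a distinct feature that was set to 0 in forming $\mathbf x^R$. Hence $\mathbf x'\in F$, and so $\mathbf x'\in W_j$ for some $j$.

For $\theta\in\Theta$, the feature $r_\theta$ is plain and equals 1 in $\mathbf x'$, so $j\notin\theta$. Thus none of these $r_\theta$ is bound in $W_j$, which gives $\mathbf x^R\in W_j$. It also follows that $\mathbf x[a]=0$ for all $a\notin R$ with $j\in\tau'(a)$. Therefore $\mathbf x\in W'_j$. ∎

### Proof of Theorem 4.8

*(Membership).* The proof of Theorem 4.5, with the oracle version of Lemma 4.3, places both problems in $\mathrm L^{\mathrm{NL}}=\mathrm{NL}$.

*(Hardness).* We reduce from the NL-complete problem of deciding that $t$ is not reachable from $s$ in an acyclic graph. Delete the edges leaving $t$, and add a node $s'$ with an edge to every other node. Using new sinks and intermediate nodes, give every non-sink exactly two outgoing edges, labeled 0 and 1. Label $t$ with class 1 and all other sinks with class 0. Let each non-sink test its own feature. Finally, add a root that tests a new feature, numbered 1, with its 1-edge to $s$ and its 0-edge to $s'$.

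Let $G$ be class 1 of this BDD. Its projection $G_0$ on feature 1 is $\{0,1\}$ if $s$ reaches $t$, and $\{0\}$ otherwise. A BDD for $G^\oplus$ is obtained in logspace by replacing each test below the root by a width-two diagram for the parity of its block. By Lemma 4.4, $(v_1=0)$ is not a $k$-reason in the first case, and is a minimal one in the second. ∎

### Proof of Lemma 4.9

For any biclique $(B_1,B_2)$, the formula $\Phi_{B_1,B_2}$ covers $F_H$, because an instance violating it has 1s at both ends of an edge. If the sides have sizes $p$ and $q$, its *density*, meaning the fraction of instances satisfying it, is
$$\mu(p,q)=1-(1-2^{-p})(1-2^{-q}).$$
This function is non-increasing in each argument, and $2^{-\min(p,q)}\le\mu(p,q)<2^{-p}+2^{-q}$.

**Claim.** *For any graph $H$, a 2-condition of density below $1/4$ that covers $F_H$ is entailed by the formula of some biclique.*

Let its disjuncts have model sets $W_1,W_2$, with $\mathbf 0\in W_1$. If $\mathbf 0\notin W_2$, then a literal violated by $\mathbf 0$ excludes at least $n-2$ unit vectors from $W_2$. These lie in the linear space $W_1$, so the density is at least $1/4$. Hence both sets are linear spaces.

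Put $B_j=\{a\mid\mathbf e_a\notin W_j\}$. These sets are disjoint, as all unit vectors are covered. For $a\in B_1$ and $b\in B_2$, we have $\mathbf e_a\in W_2\setminus W_1$ and $\mathbf e_b\in W_1\setminus W_2$. Their sum is in neither space, so $ab$ is an edge. Finally, $W_j$ contains the span of all $\mathbf e_a$ with $a\notin B_j$. This proves the claim.

The formula $\Phi_{A_1,A_2}$ has density $\mu(r-1,m)<1/4$. If $H$ contains $K_{r,r}$, it is not minimal, since $\mu(r,r)<2^{1-r}\le\mu(r-1,m)$.

Otherwise, a biclique with two nonempty sides lies in one component, so its smaller side has size at most $r-1$ and its larger side at most $m$. Its density is at least $\mu(r-1,m)$. A biclique with an empty side has density 1. By the claim, $\Phi_{A_1,A_2}$ is minimal. ∎

### Proof of Lemma 4.10

Write instances as $(\mathbf x,\mathbf y,\mathbf z,s)$. Given $\Phi$, add $\mathbf z=\mathbf 0\wedge s=0$ to each disjunct, and add one disjunct defining $Q$. The result has $2^d(|[\![\Phi]\!]|+1)$ models, and it covers $F^+$ iff $\Phi$ covers $F$. Both assertions thus follow from the lower bound on $\mathrm{opt}_k(F^+)$.

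Let $W_1,\dots,W_k$ be the model sets of the disjuncts of an optimal cover of $F^+$. Their union has at most $2^d(2^n+1)\le2^{d+n+1}$ elements. One of them, say $W_k$, contains at least $2^d/k\ge2^{d-k+1}$ elements of $Q$.

Suppose that $(\mathbf x,\mathbf y,\mathbf 0,0)\in P$ lies outside $W_1,\dots,W_{k-1}$. Choose a violated literal in each of these disjuncts. Keeping them violated imposes $k-1$ affine equations on $\mathbf y$. So at least $2^{d-k+1}$ elements of $P$ with this $\mathbf x$ must lie in $W_k$.

The direction space of $W_k$ then has two subspaces of dimension at least $d-k+1$, one supported on $\mathbf y$ and one on $\mathbf z$. This gives $|W_k|\ge2^{2d-2k+2}=2^{d+n+2}$, a contradiction.

Hence $W_1,\dots,W_{k-1}$ cover $P$. For every $\mathbf y$, they contain at least $\mathrm{opt}_{k-1}(F)$ instances of the form $(\mathbf x,\mathbf y,\mathbf 0,0)$. The set $Q$ contributes $2^d$ further models. ∎

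### Proof of Theorem 4.14

*Item 1.* Under ETH, one cannot decide in time $f(k)p^{o(k)}$ whether a $p$-vertex graph has a dominating set of size at most $k$ [CHKX06]. Let $G$ contain $(\mathbf x,\mathbf u)$ iff $\mathbf x\in\{0,1\}^p$ is 1 on the closed neighborhood of the vertex named by the $\lceil\log_2p\rceil$ bits of $\mathbf u$. A decision tree reading $\mathbf u$ first accepts $G$. Replacing its tests of $\mathbf u$ by parity diagrams gives a BDD for $G^\oplus$ of size polynomial in $p$ and $k$.

If $D$ is a dominating set of size at most $k$, then $\bigvee_{a\in D}(v_a=1)$ covers $G_0$, and $\top$ is not minimal. Conversely, suppose that some $k$-condition covering $G_0$ has a non-model. Negating one violated literal per disjunct gives a solvable system of $k$ affine equations with no solution in $G_0$. Setting its free variables to 1 yields a solution with at most $k$ zeros. These zeros meet every closed neighborhood, so they form a dominating set.

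By Lemma 4.4, $\top$ is minimal for $G^\oplus$ iff no such dominating set exists. A computed minimal reason also decides this, since its models can be counted with $2^k$ polynomial-time steps.

*Item 2.* Take an instance $(H,r)$ of the biclique problem with $m$ vertices and $r\ge4$. Replace each vertex by $M$ pairwise nonadjacent copies, with copies of adjacent vertices adjacent. Call the result $H'$.

If $H$ contains $K_{r,r}$, then $F_{H'}$ has a cover by a 2-condition of density below $2^{1-rM}$. Otherwise, every biclique of $H'$ has a side of size at most $(r-1)M$. By the claim in the proof of Lemma 4.9, every such cover then has density at least $2^{-(r-1)M}$.

The gap is a factor $2^{M-1}$. Each application of Lemma 4.10 at most halves it, and the final number of features is $n=O(mM)$. For $M=m^{\lceil2/\varepsilon\rceil}$ and large $m$, the remaining gap $2^{M-k+1}$ exceeds $2^{n^{1-\varepsilon}}$. ∎

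### Proof of Theorem 4.16

*(Membership).* Extended conditions are 2CNF formulas. The entailment test of Lemma 4.3 runs in polynomial time using 2CNF satisfiability, and the counterexample search is unchanged. A strictly stronger $k$-reason can therefore be guessed and verified. For $k=1$, it suffices to compare $\Phi$ with the conjunction of all necessary literals.

*(Hardness).* We may use arbitrary 2CNF formulas as disjuncts. To see this, give each feature a twin that carries the opposite value in every instance of the class, and add these inequalities to every disjunct of $\Phi$. Each binary clause is then expressed by $S$ on suitable features or twins. Conversely, an extended condition entailing $\Phi$ enforces the inequalities, and so amounts to a 2CNF formula on the original features.

Recall that a set is 2CNF-definable iff it is closed under coordinatewise majority of three elements. It is then defined by the clauses of size at most two that it satisfies [Sch78].

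**The constraints.** We first treat $k=2$. We reduce Not-All-Equal 3SAT [Sch78], with distinct variables in each clause, to non-minimality. A *constraint* $(X;Y,Z)$ requires a Boolean assignment $\sigma$ to satisfy $\sigma(X)\in\{\sigma(Y),\sigma(Z)\}$. Introduce variables $X_0,X_1,X_2$, and one variable for each propositional literal. The *proper* constraints are:

- $(X_2;X_0,X_1)$;
- $(X_0;p,\bar p)$ and $(X_1;p,\bar p)$, for each propositional variable $p$;
- $(\bar l_1;l_2,l_3)$, for each clause $(l_1,l_2,l_3)$.

Each of them has $Y\ne Z$. Add also the always-true *loop* $(X;X,X)$ for every variable $X$. When $\sigma(X_0)\ne\sigma(X_1)$, the second kind of constraint says $\sigma(p)\ne\sigma(\bar p)$, and the third says that the clause is not constant. So the input is a yes-instance iff there is a solution with $\sigma(X_0)\ne\sigma(X_1)$.

**The classifier and the reason.** We identify instances with sets of features. There is a feature $s$, and a feature $i_X$ for each variable $X$. Each constraint $(X;Y,Z)$ contributes two *partner* features. Both have *owner* $X$, one has *target* $Y$, and the other has target $Z$.

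Let $h_X$ consist of $i_X$, all features owned by $X$, and also $s$ if $X\in\{X_0,X_1\}$. Define two families:

- $\mathcal A$ consists of $\emptyset$, $\{s\}$, and all $h_X$.
- $\mathcal B$ consists of the sets of constraint features, including $\emptyset$, that contain no two partners and have a common owner or a common target.

The family $\mathcal A$ is majority-closed, since only $s$ occurs in two of its members. The family $\mathcal B$ is defined by negative clauses of size at most two, because features that pairwise share an owner or a target must all share an owner or all share a target.

Let $\Phi$ be the disjunction of 2CNF formulas for $\mathcal A$ and $\mathcal B$. Let the class $F$ consist of all $h_X$ and all members of $\mathcal B$ of size at most four. Both $\Phi$ and a decision tree for $F$ are constructible in polynomial time.

Since $\mathcal B$ is closed under subsets, locality implies that every cover of $F$ by two disjuncts contains $\mathcal B$. Hence $\Phi$ is not minimal iff
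$$U=(\mathcal A\cup\mathcal B)\setminus\{\{s\}\}$$
is a union of two majority-closed families. We show that this holds iff there is a solution with $\sigma(X_0)\ne\sigma(X_1)$.

$(\Rightarrow)$ Let $U=W_0\cup W_1$, with both families majority-closed. Choose $\sigma(X)$ so that $h_X\in W_{\sigma(X)}$. We use the following fact.

> $(*)$ If $f,f'$ are partners owned by $X$, and $y,y'\in\mathcal B$ satisfy $f\in y$ and $f'\in y'$, then $y$ and $y'$ are not both in $W_{\sigma(X)}$.

Otherwise the majority of $h_X,y,y'$ would contain $f$ and $f'$ but not $i_X$, and no member of $U$ does so.

For a variable $Y$, take all features of proper constraints with target $Y$. Adding either feature of the loop of $Y$ gives a member of $\mathcal B$. By $(*)$, one of these two members lies in $W_{1-\sigma(Y)}$. Call it $y_Y$.

If a proper constraint $(X;Y,Z)$ were violated, then $y_Y$ and $y_Z$ would both lie in $W_{\sigma(X)}$, contrary to $(*)$. So $\sigma$ is a solution. If $\sigma(X_0)=\sigma(X_1)$, then $h_{X_0},h_{X_1},h_{X_2}$ lie in the same family. Their majority is $\{s\}\notin U$, a contradiction.

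$(\Leftarrow)$ Let $\sigma$ be such a solution. For $\varepsilon\in\{0,1\}$, call a constraint feature *$\varepsilon$-private* if $\sigma$ maps both its owner and its target to $\varepsilon$. Let $\mathcal B_\varepsilon$ contain the members of $\mathcal B$ with no $\varepsilon$-private feature. This family is majority-closed. Put
$$W_\varepsilon=\mathcal B_\varepsilon\cup\{h_X\mid\sigma(X)=\varepsilon\}.$$
A member of $\mathcal B$ with common owner or target $X$ lies in $\mathcal B_{1-\sigma(X)}$. Thus $W_0\cup W_1=U$.

Each $i_X$ and each $\varepsilon$-private feature occurs in at most one member of $W_\varepsilon$. So does $s$, because $\sigma(X_0)\ne\sigma(X_1)$. Deleting all these features from three distinct members therefore leaves their majority unchanged.

The deletion turns each $h_X\in W_\varepsilon$ into a member of $\mathcal B_\varepsilon$: every constraint $(X;Y,Z)$ is satisfied, so at least one of its two features is $\varepsilon$-private. The majority hence lies in $\mathcal B_\varepsilon$, and $W_\varepsilon$ is majority-closed.

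**More alternatives.** Let $k\ge3$, and let $(F,\Phi)$ be an instance with $k-1$ disjuncts. Add $k+1$ features $\mathbf z$, and let
$$Q=\{\mathbf 0\}\times\{\mathbf 0,\mathbf e_1,\dots,\mathbf e_{k+1}\},$$
which is majority-closed. The new class is $(F\times\{\mathbf 1\})\cup Q$. The new reason $\Phi'$ adds $\mathbf z=\mathbf 1$ to every disjunct of $\Phi$ and has one more disjunct defining $Q$.

An improvement of $\Phi$ gives an improvement of $\Phi'$. Conversely, in an improvement of $\Phi'$, two instances $(\mathbf 0,\mathbf e_i)$ and $(\mathbf 0,\mathbf e_j)$ satisfy the same disjunct. That disjunct has no model with $\mathbf z=\mathbf 1$, since the majority $(\mathbf 0,\mathbf e_i\oplus\mathbf e_j)$ violates $\Phi'$. All of $Q$ is still covered, so some model with $\mathbf z=\mathbf 1$ has been lost. Substituting $\mathbf z=\mathbf 1$ in the other $k-1$ disjuncts thus gives an improvement of $\Phi$. ∎
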